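# Inducing Variables and Actions in Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of inducing points can be used to approximate a Gaussian process in two ways. Sparse variational inference (SVGP) restricts what the posterior may learn about the function. The computation-aware method IterGP-PI restricts which linear statistics of the labels it may see. The second has been more accurate in experiments. Here, we ask whether this must be so, by how much, and why. We prove that (i) for every kernel and every inducing set, IterGP-PI is on average at least as close to the mathematical posterior as any sparse approximation, in every Csiszár divergence, including the one SVGP minimizes. (ii) The best $m$ points bring its Kullback–Leibler divergence within a factor $(1+\sqrt{m+1})/2$ of the optimum over all $m$ actions. This constant is exact, whereas SVGP can lose a factor $m+1$. (iii) The accuracy does not come from modeling computational uncertainty, since a variational posterior built from the same matrix-vector products does at least as well. Finally, we compute exact convergence rates for the squared exponential kernel with random inducing points, where the gap to SVGP is exponential.

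## 1 Introduction

Inducing point methods are a standard way to scale Gaussian process (GP) regression [2–5]. Among them, SVGP has the strongest guarantees [6]. It minimizes the Kullback–Leibler (KL) divergence to the *mathematical* posterior over all approximations that update the prior only through the function values at inducing points $Z$.

Wenger et al. [1] proposed a second use for the same points. Their method IterGP-PI takes the kernel columns $k(X,z_j)$ as *actions*, and conditions the prior on the inner products of these vectors with the labels. With identical inducing points it outperformed SVGP on their benchmarks, which they attributed to its accounting for computational uncertainty. To our knowledge, no theorem compares the accuracy of the two posteriors.

One might expect SVGP to win on its own objective, since IterGP-PI optimizes nothing. We show that the opposite holds. The actions $k(X,z_j)$ discard exactly those directions of the data about which a sparse approximation can learn nothing anyway.

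The comparison can also be reversed. Any set of actions defines inducing variables, and SVGP on those variables is at least as accurate as IterGP on the actions. The two constructions therefore alternate along a single sequence of improving posteriors (Table 1).

**Contribution** We prove that IterGP-PI dominates all sparse approximations on the same inducing points (Theorem 1), and that it is in turn dominated at equal cost (Proposition 1). We determine its worst-case loss against optimal actions with sharp constants (Theorem 2). With $2r$ points it is within $3.1\%$ of the best $r$ actions, where SVGP can be off by a factor of $2$. For the error of the posterior mean, two points can outperform order $\sqrt n$ points used by SVGP (Proposition 2). Theorem 3 gives exact rates for random inducing points.

## 2 Two Uses of Inducing Points

Let $f\sim\mathcal{GP}(0,k)$, let $\mathbf f=f(X)\in\mathbb R^n$ be its values at the training inputs, and let $y=\mathbf f+\xi$ with $\xi\sim\mathcal N(0,I)$. A general noise variance $\sigma^2$ is covered by replacing $k$ with $k/\sigma^2$. Write $K=k(X,X)$ and $\hat K=K+I$, and let $p_y$ be the mathematical posterior. We write $P_A$ for the orthogonal projection onto the range of a matrix $A$.

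**Actions** For $S\in\mathbb R^{n\times m}$, the IterGP posterior $\mathrm{It}(S)$ is the law of $f$ given $S^\top y$ [1]. With $C=S(S^\top\hat KS)^+S^\top$, its mean and covariance are
$$k(\cdot,X)Cy\qquad\text{and}\qquad k(\cdot,\cdot)-k(\cdot,X)Ck(X,\cdot).$$
IterGP-PI is the choice $S=K_{XZ}$.

**Inducing Variables** Let $u\in\mathbb R^m$ consist of finite linear combinations of values of $f$, for example $u=f(Z)$. A *sparse approximation* is any posterior of the form
$$q_y(f)=\int p(f\mid u)\,q(du\mid y),$$
where $p(f\mid u)$ is the prior conditional and $q(du\mid y)$ is arbitrary. This class includes SVGP at any stage of training, and the predictive processes of FITC and Power EP [5].

Put
$$Q=K_{Xu}K_{uu}^+K_{uX},\qquad \hat Q=Q+I,\qquad R=K-Q\succeq0,$$
where $K_{Xu}=\operatorname{Cov}(\mathbf f,u)$. The unique KL-optimal sparse approximation, $\mathrm{SV}(u)$, is the posterior in the surrogate model $y=\mathbb E[\mathbf f\mid u]+\xi$. Its mean at $X$ is $Q\hat Q^{-1}y$, and by [2]
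$$2\,\mathrm{KL}(\mathrm{SV}(u)\,\|\,p_y)=\operatorname{tr}R-\log\frac{\det\hat K}{\det\hat Q}+y^\top(\hat Q^{-1}-\hat K^{-1})y.\tag{1}$$

**Measuring Accuracy** For an approximation $q$ with mean $\mu_q$, define
$$\mathcal K(q)=\mathbb E\,\mathrm{KL}(q_y\,\|\,p_y),\qquad \mathcal R(q)=\mathbb E\,\|\mathbf f-\mu_q(X)\|^2 .$$
Expectations are under the model. The kernel, inputs, actions and inducing variables do not depend on the labels. The quantity $\mathcal K$ is the expected gap in the evidence lower bound.

Divergences are between processes [7]. All posteriors here share the prior conditional given $(\mathbf f,u)$, so divergences can be computed on that finite vector.

### 2.1 Connection Between the Two Approximations

Inducing variables $u$ define actions $S=K_{Xu}$. Actions $S$ define inducing variables $u=S^\top\mathbf f$. Applying both maps sends $S$ to $KS$, which is one step of subspace iteration. Table 1 lists the first methods obtained this way.

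*Table 1: Alternating between actions and inducing variables. Both $\mathcal K$ and $\mathcal R$ are nonincreasing down the table. The first row requires $Z\subseteq X$.*

| Method | Defined by | Products with $K$ |
|---|---|---|
| IterGP-Chol | $S=$ unit vectors at $Z$ | $0$ |
| SVGP | $u=f(Z)$ | $0$ |
| IterGP-PI | $S=K_{XZ}$ | $m$ |
| SVGP⁺ | $u=K_{ZX}\mathbf f$ | $m$ |
| IterGP | $S=KK_{XZ}$ | $2m$ |

### 2.2 The Cost of Each Step

The step from SVGP to IterGP-PI requires $KK_{XZ}$ and costs $O(n^2m)$. The next step is nearly free. For $u=S^\top\mathbf f$ we have $K_{Xu}=KS$ and $K_{uu}=S^\top KS$, so SVGP⁺ needs only $O(nm^2)$ further operations. Both methods predict at $x$ from the vector $k(x,X)S$.

### 2.3 Related Work

Later work on computation-aware GPs optimizes the actions variationally [8], proves contraction rates for eigenvector and Krylov actions [9], and studies calibration [10]. Stankewitz and Szabó [9] connect spectral actions to variational inference. Eigenvector actions are a fixed point of the alternation above.

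Conditioning on projected labels is analyzed in [11, 12], and the divergence of SVGP in [6, 13]. Optimal low-rank posteriors, and the joint reduction of data and parameters, are studied for inverse problems in [14, 15]. We know of no ordering of the two constructions for a given, possibly poor, inducing set.

In matrix approximation it is known that the Nyström method contains an implicit step of subspace iteration, and that further steps help [16, 17]. Our upper bounds use volume sampling, which bounds the Nyström trace error with the factors $m+1$ and $(m+1)/(m+1-r)$ [18, 19]; see [20] for refinements. We also use a known formula for the expected projection [21] and Hájek's idea of comparing fixed-size with independent sampling [22]. The example in Proposition 2 adapts a matrix of Wang and Zhang [23].

## 3 Theoretical Analysis

We answer three questions.

(a) *Is IterGP-PI always at least as accurate as SVGP?* (Theorem 1)

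(b) *Is computational uncertainty the cause?* (Proposition 1)

(c) *How large is the gain?* (Theorem 2, Proposition 2 and Section 4)

### 3.1 Actions Improve on Inducing Variables

One comparison is immediate. $\mathrm{SV}(u)$ depends on the labels only through $K_{uX}y$, and $\mathrm{It}(K_{Xu})$ is the exact posterior given that statistic. Its expected squared error and log loss are therefore no larger at any input. In particular, $\mathcal R$ does not increase.

This argument says nothing about the variational objective. Nor does it cover methods such as FITC, which use other statistics of $y$. The following theorem covers both. For convex $\phi$ with $\phi(1)=0$, let $D_\phi$ be the corresponding Csiszár divergence. Examples are both directions of KL, total variation and squared Hellinger distance.

**Theorem 1 (Domination of Sparse Approximations)**
*Let $u$ be any inducing variables and $S=K_{Xu}$.*

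*(i) For every sparse approximation $q$ based on $u$ and every $\phi$,*
$$\boxed{\ \mathbb E\,D_\phi(\mathrm{It}(S)\,\|\,p_y)\le\mathbb E\,D_\phi(q_y\,\|\,p_y).\ }$$

*(ii) We have $\mathcal K(\mathrm{SV}(u))-\mathcal K(\mathrm{It}(S))\ge\frac12\operatorname{tr}(P_SR)$. If the right side vanishes, the two posteriors coincide.*

*(iii) There is a linear bijection $U$ preserving $y^\top\hat K^{-1}y$ such that, for every $y$, the KL divergence of $\mathrm{It}(S)$ at labels $Uy$ is at most that of $\mathrm{SV}(u)$ at labels $y$.*

*Proof.* See Section S1.

By (iii), every quantile of the KL divergence is ordered. So is its maximum over any ellipsoid $y^\top\hat K^{-1}y\le c$. These ellipsoids are the label sets generated by the RKHS balls in [1, Thm. 2], so this last conclusion does not assume that $f$ is drawn from the prior.

The theorem has two limits. First, the ordering cannot hold for each fixed $y$. If $x_j\in Z$ and $y$ is a large multiple of the $j$-th column of $\hat K$, then the SVGP mean is exact, while that of IterGP-PI generally is not. Second, approximations that alter $p(f\mid u)$, such as [24], are not covered.

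### 3.2 Inducing Variables Improve on Actions

The reverse comparison is elementary.

**Proposition 1 (Domination at Equal Cost)**
*Let $S$ be any actions and $u=S^\top\mathbf f$. Then $\mathcal R(\mathrm{SV}(u))\le\mathcal R(\mathrm{It}(S))$, and for every $y$*
$$\mathrm{KL}(\mathrm{SV}(u)\,\|\,p_y)\le\mathrm{KL}(\mathrm{It}(S)\,\|\,p_y).$$
*Unless the range of $S$ is $K$-invariant, the last inequality is strict for almost every $y$.*

*Proof.* See Section S1.

Thus SVGP⁺, which does not model computational uncertainty, extracts at least as much accuracy from the same products as IterGP-PI. In $\mathcal K$ and $\mathcal R$, the gain over SVGP comes from multiplying by $K$. The benefit specific to IterGP is a variance equal to its mean squared error at every input, which SVGP⁺ gives up.

### 3.3 Sharp Worst-Case Guarantees

Assume $K$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and put
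$$g(t)=2t-\log(1+t),\qquad \mathrm{OPT}_r=\tfrac12\sum_{j>r}g(\lambda_j).$$
This is the least value of $\mathcal K$ attainable with $r$ actions, and also with $r$ inducing variables (Section S2.2).

Call an $m$-subset $Z\subseteq X$ *Gram-sampled* if it is drawn with probability proportional to $\det(K_{ZX}\hat KK_{XZ})$. This matrix is the one that IterGP-PI inverts.

**Theorem 2 (Sharp Approximation Factors)**
*Let $1\le r\le m<n$ and define*
$$c(m,m)=\frac{1+\sqrt{m+1}}2,\qquad c(m,r)=\frac{(\sqrt m+\sqrt{m-r})^2}{4\sqrt{m(m-r)}}\quad(r<m).$$

*(i) For every kernel matrix and Gram-sampled $Z$,*
$$\boxed{\ \mathbb E_Z\,\mathcal K(\text{IterGP-PI})\le c(m,r)\,\mathrm{OPT}_r.\ }$$

*Call the supremum of $\inf_{|Z|=m}\mathcal K/\mathrm{OPT}_r$ over all kernels and training sets the worst-case factor of a method.*

*(ii) For $r=m$, the worst-case factor of IterGP-PI equals $c(m,m)$. That of SVGP is at least $m+1$.*

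*(iii) As $m\to\infty$ with $r/m<1$ fixed, the worst-case factor of IterGP-PI converges to $c(m,r)$. That of SVGP is at least $m/(m-r)-o(1)$.*

*Proof.* See Section S2.

For comparison, the results of [6, 19] give SVGP the factor $2(m+1)/(m+1-r)$. Parts (ii) and (iii) show that no placement of points or improved analysis brings SVGP down to $c(m,r)$. At $m=2r$ we have $c\approx1.0303$. For $m\gg r$, the excess over the optimum falls from at least about $r/m$ to about $r^2/(16m^2)$.

Gram sampling serves here to prove that good points exist. We do not claim that it is cheap.

The separation is larger for the error of the mean, $\mathcal C(q)=\mathbb E\|\mu_q(X)-\mu_*(X)\|^2$, where $\mu_*$ is the mathematical posterior mean. For IterGP, $\mathcal C$ is the total computational uncertainty at the training inputs. Its minimum over $r$ actions is $\mathcal C_r=\sum_{j>r}\lambda_j^2/(1+\lambda_j)$.

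**Proposition 2 (Near-Optimal Computational Uncertainty)**
*For $r<m<n$ and Gram-sampled $Z$,*
$$\mathbb E_Z\,\mathcal C(\text{IterGP-PI})\le\frac m{m-r}\,\mathcal C_r.$$
*SVGP admits no such bound with a factor depending only on $m$ and $r$. For every $\delta\in(0,1]$ and $n\ge3$, there is a kernel on $n$ points for which IterGP-PI has $\mathcal C\le2\delta^2$ with any two points, while SVGP has $\mathcal C\ge1/16$ with any $m\le\delta\sqrt n/16$ points.*

*Proof.* See Section S2.4.

## 4 An Exactly Solvable Comparison

The experiments in [1] give both methods the same randomly placed inducing points. We ran no experiments. Instead, we solve this comparison for one standard kernel in the large-data limit.

**Theorem 3 (Exact Rates for Random Inducing Points)**
*Let $k(x,x')\propto\exp(-(x-x')^2/2\ell^2)$ on $\mathbb R$, with i.i.d. standard normal training inputs. Let $z_1,z_2,\dots$ be distinct points, independent of the inputs, with $\max_{j\le m}|z_j|=o(\sqrt m)$. This holds almost surely for i.i.d. standard normal points. Let $B\in(0,1)$ solve $B+B^{-1}=2+\ell^2$, and put*
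$$\rho_s=\frac{B+B^s}{1+B^{s+1}}.$$
*Then, with $Z=\{z_1,\dots,z_m\}$, the following limits hold almost surely.*

| | SVGP | IterGP-PI | SVGP⁺ |
|---|---|---|---|
| $\lim_{m}\lim_{n}(\mathcal K/n)^{1/m}$ | $\rho_1$ | $\rho_3$ | $\rho_3$ |
| $\lim_{m}\lim_{n}(\mathcal R/n)^{1/m}$ | $\rho_2$ | $\rho_3$ | $\rho_4$ |

*Proof.* See Section S3.

The rates $\rho_s$ decrease strictly to $B$, the decay rate of the kernel's eigenvalues. For $\ell=1$, the first four are $2/3$, $1/2$, $3/7$ and $2/5$. IterGP-PI therefore improves on SVGP by a factor exponential in $m$.

As $\ell\to0$, we have $-\log\rho_s\sim s\ell^2/2$. For short lengthscales, SVGP thus needs about three times as many random points to reach the same small divergence per observation.

## 5 Conclusion

Using inducing points as actions is never worse on average than using them as inducing variables, in any Csiszár divergence. It lowers the worst-case KL factor from order $m$ to exactly $(1+\sqrt{m+1})/2$, and it can lower the divergence exponentially when the points are random. The source of this accuracy is the product with the kernel matrix, which variational inference can exploit equally well.

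Our comparisons fix the hyperparameters and count inducing points. They do not show that IterGP-PI beats SVGP at equal running time. Attaining the constants of Theorem 2 with a cheap selection rule remains open.

---

# Supplementary Material

## S1 Comparison of the Two Posteriors

For $H\succeq0$, let $J_H$ be the law of $(a,b)$, where $a\sim\mathcal N(0,H)$ and $b\mid a\sim\mathcal N(a,I)$. Let $J_H^\otimes$ be the product of its two marginals, and put $\mathcal I_\phi(H)=D_\phi(J_H^\otimes\,\|\,J_H)$.

**Lemma S1 (Monotonicity)**
*If $0\preceq H\preceq H'$, then $\mathcal I_\phi(H)\le\mathcal I_\phi(H')$.*

*Proof.* Rotating $a$ and $b$ together shows that $\mathcal I_\phi$ depends only on eigenvalues. The ordered eigenvalues satisfy $h_j\le h_j'$. We may therefore take both matrices diagonal and work one coordinate at a time.

If $h'=0$, leave the coordinate unchanged. Otherwise map $(a',b')$ to
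$$a=\kappa a'+\mathcal N(0,h-\kappa^2h'),\qquad b=\sqrt{\tfrac{1+h}{1+h'}}\;b',\qquad\text{where }\kappa=\tfrac h{h'}\sqrt{\tfrac{1+h'}{1+h}}.$$
The added noise is independent. Its variance is nonnegative because $h/(1+h)\le h'/(1+h')$. The new variances are $h$ and $1+h$. A covariance of $h'$ becomes $h$, and independence is preserved.

This Markov kernel sends $J_{H'}$ to $J_H$ and $J_{H'}^\otimes$ to $J_H^\otimes$. The data processing inequality finishes the proof. ∎

**Lemma S2 (Divergence of IterGP)**
*Let the columns of $N$ be an orthonormal basis of $\operatorname{range}(S)^\perp$. Define*
$$H=(N^\top\hat K^{-1}N)^{-1}-I,\qquad W=\hat K^{-1/2}N(I+H)^{1/2},\qquad \eta=\hat K^{-1/2}y.$$
*Then $W$ is an orthonormal basis of $\operatorname{range}(\hat K^{1/2}S)^\perp$, and $H=W^\top KW\preceq N^\top KN$. Moreover $\mathbb E\,D_\phi(\mathrm{It}(S)\|p_y)=\mathcal I_\phi(H)$, and*
$$2\,\mathrm{KL}(\mathrm{It}(S)\|p_y)=\operatorname{tr}H-\log\det(I+H)+\eta^\top WHW^\top\eta.\tag{S1}$$
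*In particular, $\mathcal K(\mathrm{It}(S))=\frac12\operatorname{tr}g(H)$.*

*Proof.* Direct multiplication gives $W^\top W=I$, $W^\top\hat K^{1/2}S=0$ and $W^\top\hat KW=I+H$.

Let $b=(I+H)N^\top\hat K^{-1}y=(I+H)^{1/2}W^\top\eta$. It is uncorrelated with $S^\top y$. The linear map $y\mapsto N^\top y-b$ vanishes on $\operatorname{range}(N)$, so it is a function of $S^\top y$. Hence $b=N^\top y-\mathbb E[N^\top y\mid S^\top y]$, and its covariance is $I+H$.

Put $a=N^\top(\mathbf f-\mathbb E[\mathbf f\mid S^\top y])$. The noise $N^\top\xi$ is independent of $(f,S^\top y)$, so $b=a+N^\top\xi$ and $(a,b)\sim J_H$. Since $H$ is a conditional covariance of $N^\top\mathbf f$, we have $H\preceq N^\top KN$.

If instead $f$ is drawn from $\mathrm{It}(S)$ given $y$, then $a\sim\mathcal N(0,H)$ whatever the value of $y$. In that case $(a,b)\sim J_H^\otimes$. By Bayes' rule,
$$\frac{p(f\mid S^\top y)}{p(f\mid y)}=\frac{\mathcal N(b;0,I+H)}{\mathcal N(b;a,I)}.$$
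The expected divergence is the divergence between the two joint laws of $(f,y)$. Their density ratio depends only on $(a,b)$, so this divergence equals $\mathcal I_\phi(H)$.

Averaging the logarithm of the ratio over $a\sim\mathcal N(0,H)$ gives (S1). Averaging (S1) over $\eta\sim\mathcal N(0,I)$ gives the last claim. ∎

**Proof of Theorem 1.**

(i) We have $\operatorname{Cov}(N^\top\mathbf f,u)=N^\top S=0$, so $N^\top\mathbf f$ is independent of $u$ under the prior. Every sparse approximation therefore gives it the law $\mathcal N(0,N^\top KN)$, whatever the value of $y$.

Consequently, the pair $(N^\top\mathbf f,N^\top y)$ has law $J^\otimes_{N^\top KN}$ when $f\sim q_y$, and law $J_{N^\top KN}$ when $f\sim p_y$. Data processing and the two lemmas give
$$\mathbb E\,D_\phi(q_y\|p_y)\ge\mathcal I_\phi(N^\top KN)\ge\mathcal I_\phi(H)=\mathbb E\,D_\phi(\mathrm{It}(S)\|p_y).$$

(ii) Let $T=\hat K^{1/2}\hat Q^{-1}\hat K^{1/2}-I$. Equation (1) becomes
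$$2\,\mathrm{KL}(\mathrm{SV}(u)\|p_y)=\operatorname{tr}R-\log\det(I+T)+\eta^\top T\eta.\tag{S2}$$
The eigenvalues $t_j$ of $T$ are those of $R^{1/2}\hat Q^{-1}R^{1/2}$. Since $QN=0$, we have $NN^\top\preceq\hat Q^{-1}\preceq I$ and $N^\top RN=N^\top KN\succeq H$. Padding the eigenvalues $h_j$ of $H$ with zeros, we obtain
$$t_j\ge h_j\ \text{ for all }j,\qquad \operatorname{tr}T\le\operatorname{tr}R.\tag{S3}$$

The function $\psi(t)=t-\log(1+t)$ is increasing on $[0,\infty)$. Twice the difference of the expected divergences is therefore
$$\operatorname{tr}R-\operatorname{tr}H+\sum_j\big(\psi(t_j)-\psi(h_j)\big)\ge\operatorname{tr}R-\operatorname{tr}(N^\top RN)=\operatorname{tr}(P_SR).$$

If this trace vanishes, then $S^\top\mathbf f=S^\top\mathbb E[\mathbf f\mid u]$. The pair $(f,S^\top y)$ then has the same law in the true and surrogate models. Since $S^\top y$ is sufficient in the surrogate model, the posteriors coincide.

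(iii) By (S3), the constant term of (S2) is at least $\sum_j\psi(t_j)$, and hence at least that of (S1). Let the orthogonal matrix $O$ send the ordered eigenvectors of $T$ to those of $WHW^\top$. Then $O^\top WHW^\top O\preceq T$. Take $U=\hat K^{1/2}O\hat K^{-1/2}$. ∎

**Proof of Proposition 1.** Since $S^\top y=u+S^\top\xi$, the posterior $\mathrm{It}(S)$ is a sparse approximation based on $u$. The KL inequality follows from the optimality of $\mathrm{SV}(u)$. By uniqueness, it is strict whenever the means $Q\hat Q^{-1}y$ and $KCy$ differ.

The means agree on a linear subspace of labels. If they agree for all $y$, then $\ker S^\top\subseteq\ker Q$. Since $\operatorname{range}(Q)=\operatorname{range}(KS)$, the range of $S$ is then $K$-invariant.

For the risk, the error $\mathbf f-Q\hat Q^{-1}y$ has covariance $Q\hat Q^{-1}+\hat Q^{-1}R\hat Q^{-1}$. Therefore
$$\mathcal R(\mathrm{SV}(u))\le\operatorname{tr}(Q\hat Q^{-1}+R)=\operatorname{tr}(K-Q\hat Q^{-1}Q).$$
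Because $QS=KS$, we have $KCK=QS(S^\top\hat QS)^+S^\top Q\preceq Q\hat Q^{-1}Q$. The right side above is thus at most $\operatorname{tr}(K-KCK)=\mathcal R(\mathrm{It}(S))$. ∎

## S2 Worst-Case Guarantees

### S2.1 Volume Sampling

Let $\Omega\succ0$ have eigenvalues $\omega_1\ge\dots\ge\omega_n$ and orthonormal eigenvectors $v_j$. Let $m<n$, and write $e_m$ for the elementary symmetric polynomial of degree $m$.

Draw an $m$-set $A$ of indices with probability $\omega_A/e_m(\omega)$, where $\omega_A=\prod_{j\in A}\omega_j$. Let $\pi_j=\Pr(j\in A)$.

Separately, draw $Z$ with probability proportional to $\det\Omega_{ZZ}$. Let $\Pi_Z$ project onto the columns of $\Omega^{1/2}$ indexed by $Z$. We have $v_j^\top\Pi_Zv_j=\omega_j\,\partial_{\omega_j}\log\det\Omega_{ZZ}$ and $\sum_Z\det\Omega_{ZZ}=e_m(\omega)$. Differentiating the second identity gives the known formula
$$\mathbb E_Z\,v_j^\top\Pi_Zv_j=\pi_j.\tag{S4}$$

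**Lemma S3 (Comparison with Independent Sampling)**
*Let $a_j$ be nonincreasing. Let $w_j>0$ be such that $\omega_j/w_j$ is nonincreasing and the numbers $p_j=w_j/(1+w_j)$ sum to $m$. Then*
$$\sum_ja_j(1-\pi_j)\le\sum_ja_j(1-p_j).$$

*Proof.* Let $o_j=\pi_j/(1-\pi_j)$. Fix $i<j$, and let $\tilde e$ denote the elementary symmetric polynomials of the other $n-2$ weights. Then $o_i/\omega_i=\chi(\omega_j)$ and $o_j/\omega_j=\chi(\omega_i)$, where
$$\chi(t)=\frac{\tilde e_{m-1}+t\,\tilde e_{m-2}}{\tilde e_m+t\,\tilde e_{m-1}}.$$
Newton's inequality $\tilde e_{m-2}\tilde e_m\le\tilde e_{m-1}^2$ shows that $\chi$ is nonincreasing. Hence $o_j/\omega_j$ is nonincreasing in $j$, and so is $o_j/w_j$.

The differences $\pi_j-p_j$ have the sign of $o_j/w_j-1$. They are thus first nonnegative and then nonpositive. They sum to zero, so $\sum_ja_j(\pi_j-p_j)\ge0$. ∎

**Lemma S4 (Sampling with Squared Weights)**
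*If $a_j>0$ and $\omega_j/a_j^2$ are both nonincreasing, then for $1\le r\le m$*
$$\sum_ja_j(1-\pi_j)\le c(m,r)\sum_{j>r}a_j.$$

*Proof.* First let $r=m$ and $c=c(m,m)$, so that $1-c+m/(4c)=0$. Take an $(m+1)$-set $J$, and normalize $a$ and $\omega$ to equal $1$ at its largest index. Its other $m$ elements satisfy $\omega_j\ge a_j^2$, and so
$$\frac{a_j-c}{\omega_j}\le\frac{(a_j-c)_+}{a_j^2}\le\frac1{4c}.$$
Summing over $J$ and undoing the normalization gives
$$\sum_{j\in J}\frac{a_j}{\omega_j}\le c\,\Big(\min_Ja\Big)\sum_{j\in J}\frac1{\omega_j}.$$
Multiply by $\omega_J$ and sum over $J$:
$$e_m(\omega)\sum_ja_j(1-\pi_j)\le c\sum_{|A|=m}\omega_A\sum_{j\notin A}\min_{A\cup\{j\}}a.$$
In the inner sum, an index $j>m$ contributes at most $a_j$. An index $j\le m$ contributes at most $\min_Aa$, and there are as many such indices as there are elements of $A$ above $m$. The inner sum is therefore at most $\sum_{j>m}a_j$, which proves this case.

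Now let $r<m$. Choose $\theta>0$ so that $x_j=a_j/\theta$ satisfies $\sum_jx_j^2/(1+x_j^2)=m$. Lemma S3 with $w_j=x_j^2$ bounds the left side of the claim by $\theta\sum_jx_j/(1+x_j^2)$. Put
$$\alpha=\frac r{2\sqrt{m(m-r)}},\qquad\beta=\sqrt{1+\alpha^2}=\frac{2m-r}{2\sqrt{m(m-r)}}.$$
The choice of $\theta$ gives
$$\sum_j\frac{x_j}{1+x_j^2}=\sum_{j\le r}\frac{x_j-\alpha}{1+x_j^2}-\alpha(m-r)+\sum_{j>r}x_j\,\frac{1+\alpha x_j}{1+x_j^2}.\tag{S5}$$
For $x>0$,
$$\frac{x-\alpha}{1+x^2}\le\frac{\beta-\alpha}2,\qquad \frac{1+\alpha x}{1+x^2}\le\frac{1+\beta}2=c(m,r),\tag{S6}$$
with equality at $x=\beta+\alpha$ and $x=(\beta-1)/\alpha$ respectively. Since $r(\beta-\alpha)/2=\alpha(m-r)$, the claim follows. ∎

### S2.2 Upper Bound

For $r$ actions, Lemma S2 and Cauchy interlacing give $h_j\ge\lambda_{j+r}$. Thus $\mathcal K\ge\mathrm{OPT}_r$, with equality for the leading eigenvectors. By Theorem 1 and Proposition 1, $r$ inducing variables have the same optimum.

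**Proof of Theorem 2(i).** Take $\Omega=K\hat KK$, so that $\omega_j=\lambda_j^2(1+\lambda_j)$. For $S=K_{XZ}$, Lemma S2 gives $WW^\top=I-\Pi_Z$. The function $g$ is convex, so Jensen's inequality in an eigenbasis of $W^\top KW$ yields
$$2\mathcal K=\operatorname{tr}g(W^\top KW)\le\operatorname{tr}\big(W^\top g(K)W\big)=\sum_jg(\lambda_j)(1-v_j^\top\Pi_Zv_j).$$

By (S4) and Lemma S4, it remains to check that $t^2(1+t)/g(t)^2$ is nondecreasing in $t$. Its logarithmic derivative is nonnegative exactly when
$$\frac{2t(1+t)}{2+3t}-\log(1+t)\ge0.$$
This expression vanishes at $0$, and its derivative is $\dfrac{5t^2+6t^3}{(1+t)(2+3t)^2}\ge0$. ∎

### S2.3 Lower Bounds

Let the input space be $X$ itself. Take $K=\delta K_0$ and let $\delta\to0$. Write $x_j$ for the ordered eigenvalues of $K_0$, and define
$$F_s(Z)=\operatorname{tr}K_0-\operatorname{tr}\Big(\big((K_0^s)_{ZZ}\big)^{-1}(K_0^{s+1})_{ZZ}\Big).$$
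Since $H=\delta N^\top K_0N+O(\delta^2)$, IterGP-PI has $2\mathcal K/\delta\to F_2(Z)$. By (S2), SVGP has $2\mathcal K\ge\operatorname{tr}R=\delta F_1(Z)$. Also $2\,\mathrm{OPT}_r/\delta\to\sum_{j>r}x_j$. It therefore suffices to bound $\min_ZF_s(Z)/\sum_{j>r}x_j$ from below.

**Proof of Theorem 2(ii).** Let $n=m+1$. Let $K_0$ have eigenvalue $1$ on the constant vector and eigenvalue $L>1$ on its orthogonal complement. If $Z$ omits index $j$, the $j$-th column of $K_0^{-1}$ is orthogonal to all the actions. Hence
$$F_2(Z)=\frac{(K_0^{-1})_{jj}}{(K_0^{-2})_{jj}}=\frac{1+m/L}{1+m/L^2},$$
which equals $c(m,m)$ at $L=2c(m,m)$. By the Schur complement formula,
$$F_1(Z)=\frac1{(K_0^{-1})_{jj}}=\frac{m+1}{1+m/L},$$
which tends to $m+1$ as $L\to\infty$. ∎

**Proof of Theorem 2(iii).** Fix $s\in\{1,2\}$ and numbers $x_+>x_->0$. Put $p_\pm=x_\pm^s/(1+x_\pm^s)$. Choose $n$ with $|rp_++(n-r)p_--m|\le1$. Then $m$, $n-m$ and $n-r$ are all of order $n$.

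Let $K_0=V\Lambda V^\top$, where $V$ is Haar distributed on $SO(n)$. The diagonal matrix $\Lambda$ has $r$ entries $x_+$ and $n-r$ entries $x_-$.

All matrices in the definition of $F_s(Z)$ have spectra in a fixed compact subset of $(0,\infty)$. So $F_s(Z)$ is $O(\sqrt n)$-Lipschitz in $V$ for the Frobenius norm. An $L$-Lipschitz function on $SO(n)$ deviates from its mean by more than $t$ with probability at most $2\exp(-(n-2)t^2/(24L^2))$ [26, Thm. 5.17].

The mean of $F_s(Z)$ does not depend on $Z$. Take $t=n^{3/4}$ and a union bound over at most $2^n$ sets. For large $n$, some $V$ makes all the values $F_s(Z)$ agree within $2n^{3/4}$. For this $V$, averaging with (S4) and $\Omega=K_0^s$ gives
$$\min_ZF_s(Z)\ge\sum_jx_j(1-\pi_j)-o(n).$$

The random set $A$ consists of independent Bernoulli$(p_\pm)$ choices, conditioned on having size $m$. By the local limit theorem, this event has probability of order $n^{-1/2}$. Hoeffding's inequality then shows that the expected numbers of selected indices in the two groups are $rp_++o(n)$ and $(n-r)p_-+o(n)$. Therefore
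$$\min_ZF_s(Z)\ge\sum_j\frac{x_j}{1+x_j^s}-o(n).$$

For $s=2$, take $x_+=\beta+\alpha$ and $x_-=(\beta-1)/\alpha$. Then (S5) holds up to $O(1)$ and (S6) holds with equality. The ratio is at least $c(m,r)-o(1)$.

For $s=1$, the sum equals $m+O(1)$, while $\sum_{j>r}x_j=(1+x_-)(m-rp_+)+O(1)$. Let $m\to\infty$, and then let $x_+\to\infty$ and $x_-\to0$. The ratio tends to $m/(m-r)$. ∎

### S2.4 Error of the Posterior Mean

**Proof of Proposition 2.** For IterGP, $\hat K^{-1}-C=\hat K^{-1/2}WW^\top\hat K^{-1/2}$. Hence $\mathcal C=\operatorname{tr}(K^2\hat K^{-1}WW^\top)$, and Ky Fan's principle gives the stated minimum $\mathcal C_r$.

Put $a_j=\lambda_j^2/(1+\lambda_j)$. Under Gram sampling, (S4) gives $\mathbb E_Z\,\mathcal C=\sum_ja_j(1-\pi_j)$. The ratio $\omega_j/a_j=(1+\lambda_j)^2$ is nonincreasing in $j$. Apply Lemma S3 with $w_j=a_j/\theta$, choosing $\theta$ so that $\sum_jp_j=m$. This gives $\mathbb E_Z\,\mathcal C\le\theta m$. Also $m\le r+\mathcal C_r/\theta$, so $\theta\le\mathcal C_r/(m-r)$.

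For the example, let $v$ be the constant unit vector, and take $K=vv^\top+\tau I$ with $\tau=\delta/\sqrt n$. Then $\mathcal C_1\le\delta^2$. All pairs of points are equivalent by symmetry, so each gives IterGP-PI an error of at most $2\delta^2$.

For SVGP, $K_{ZZ}\succeq\tau I$ implies
$$v^\top Q\hat Q^{-1}v\le v^\top Qv\le(1+\tau)^2\frac m{n\tau}\le\frac14.$$
On the other hand, $v^\top K\hat K^{-1}v\ge\frac12$. With $D=K\hat K^{-1}-Q\hat Q^{-1}$, we conclude that $\mathcal C=\operatorname{tr}(D\hat KD)\ge(v^\top Dv)^2\ge1/16$. ∎

## S3 Exact Rates for the Squared Exponential Kernel

The amplitude of $k$ only multiplies the limits below, so take $k(x,x)=1$. Under the standard normal law, the kernel has eigenvalues $(1-B)B^j$ for $j\ge0$. Its orthonormal eigenfunctions have the form
$$\varphi_j(x)=w(x)\,\mathrm{He}_j(\tau x)/\sqrt{j!},$$
where $\mathrm{He}_j$ are the Hermite polynomials, and $w>0$ and $\tau>0$ do not depend on $j$ [25, Sec. 4.3.1]. Define
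$$G_s=\sum_{j\ge0}(1-B)^sB^{sj}\varphi_j(Z)\varphi_j(Z)^\top,\qquad L_s=1-\operatorname{tr}(G_s^{-1}G_{s+1}).$$

**Lemma S5 (Rate of the Limiting Errors)**
*Each $G_s$ with $s\ge1$ is positive definite, and $L_s^{1/m}\to\rho_s$ as $m\to\infty$.*

*Proof.* We write $L_s$ as an average interpolation error. The device is the coherent-state representation familiar from quantum optics.

Mehler's formula states that
$$M_\gamma(t,t'):=\sum_j\frac{\gamma^j}{j!}\mathrm{He}_j(t)\mathrm{He}_j(t')=\frac1{\sqrt{1-\gamma^2}}\exp\frac{2\gamma tt'-\gamma^2(t^2+t'^2)}{2(1-\gamma^2)}.$$
Put
$$\gamma=B^s,\qquad a_i=\tau z_i\sqrt{\frac\gamma{1-\gamma^2}},\qquad d_i=\frac{e^{-\gamma a_i^2/2}}{(1-\gamma^2)^{1/4}}.$$
Then $M_\gamma(\tau z_i,\tau z_j)=d_id_j\Gamma_{ij}$ with $\Gamma_{ij}=e^{a_ia_j}$. The matrix $\Gamma$ is positive definite for distinct points, and hence so is $G_s$.

Let $\rho_\pm=(B\pm\gamma)/(1\pm B\gamma)$, so that $0\le\rho_-<\rho_+=\rho_s<1$. Let $\zeta$ be a centered complex Gaussian variable with independent real and imaginary parts. Their variances are $\rho_+/(2(1-\rho_+))$ and $\rho_-/(2(1-\rho_-))$. Gaussian integration gives
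$$\mathbb E\,e^{-|\zeta|^2+a\zeta+a'\bar\zeta}=\sqrt{(1-\rho_+)(1-\rho_-)}\;\exp\frac{\rho_+(a+a')^2-\rho_-(a-a')^2}4 .$$
With $\Delta=1-B^2\gamma^2$, the coefficients satisfy
$$\frac{\rho_++\rho_-}2=\frac{B(1-\gamma^2)}\Delta,\qquad\frac{\rho_+-\rho_-}2=\frac{\gamma(1-B^2)}\Delta,\qquad(1-\rho_+)(1-\rho_-)=\frac{(1-B)^2(1-\gamma^2)}\Delta.$$
Substituting these shows that
$$(1-B)M_{B\gamma}(\tau z_i,\tau z_j)=d_id_j\,\mathbb E\,e^{-|\zeta|^2+a_i\zeta+a_j\bar\zeta}.$$
The diagonal factors cancel in the trace, so $L_s=\mathbb E\,\Phi(\zeta)$, where
$$\Phi(\zeta)=1-e^{-|\zeta|^2}\sum_{i,j}(\Gamma^{-1})_{ij}e^{a_i\zeta+a_j\bar\zeta}.$$

Consider the Fock space of entire functions with orthonormal basis $\zeta^j/\sqrt{j!}$. Its reproducing kernel is $e^{\zeta\bar\zeta'}$, and therefore
$$\Phi(\zeta)=e^{-|\zeta|^2}\sup\big\{|F(\zeta)|^2:\ \|F\|\le1,\ F(a_1)=\dots=F(a_m)=0\big\}\le1.$$

Let $a_*=\max_i|a_i|=o(\sqrt m)$ and $\Psi(\zeta)=\prod_i(\zeta-a_i)$. Every admissible $F$ satisfies $|F(\zeta)|\le e^{|\zeta|^2/2}$. Apply the maximum principle to $F/\Psi$ on the disc of radius $\sqrt m$. For large $m$ and $|\zeta|\le\sqrt m$, it gives
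$$\Phi(\zeta)\le e^{m-|\zeta|^2}\Big(\frac{|\zeta|+a_*}{\sqrt m-a_*}\Big)^{2m}.$$
For the opposite bound, expanding $\Psi$ gives
$$\|\Psi\|\le\sum_j\binom mja_*^j\sqrt{(m-j)!}\le\sqrt{m!}\;e^{a_*\sqrt m}.$$
The choice $F=\Psi/\|\Psi\|$ then yields
$$\Phi(\zeta)\ge e^{-|\zeta|^2-2a_*\sqrt m}\,(|\zeta|-a_*)_+^{2m}/m!.$$

Put $t=|\zeta|^2/m$. By Stirling's formula, the two bounds give $\Phi(\zeta)^{1/m}=te^{1-t}+o(1)$, uniformly for $t\le1$. The real part of $\zeta$ has the larger variance, so for $0\le t_0<t_1\le\infty$
$$\Pr(t_0\le t<t_1)^{1/m}\to e^{-t_0(1/\rho_s-1)}.$$
Partition $[0,1]$ into short intervals, and use $\Phi\le1$ for $t\ge1$. Refining the partition gives
$$L_s^{1/m}\to\max_{0\le t\le1}te^{1-t/\rho_s}=\rho_s.\qquad∎$$

**Proof of Theorem 3.** Fix $Z$. We have $K_{ZZ}=G_1$. The strong law for bounded V-statistics gives
$$n^{1-s}K_{ZX}K^{s-2}K_{XZ}\to G_s\qquad(s\ge2).$$

*SVGP and SVGP⁺.* Set $s=1$ for SVGP and $s=3$ for SVGP⁺. The display implies
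$$\operatorname{tr}R/n\to L_s,\qquad \operatorname{tr}(N^\top KN)/n\to L_{s+1}.$$
The nonzero eigenvalues of $Q/n$ converge to those of $G_s^{-1}G_{s+1}$, so $\|\hat Q^{-1}-NN^\top\|\to0$. The error covariance in the proof of Proposition 1 holds for any inducing variables. It gives
$$\mathcal R/n=\operatorname{tr}(Q\hat Q^{-1}+\hat Q^{-2}R)/n\to L_{s+1}.$$
In the same way, $\operatorname{tr}T/n=\operatorname{tr}(\hat Q^{-1}R)/n\to L_{s+1}$.

The logarithmic terms in (S1) and (S2) lie between $0$ and $\log\det\hat K$. For the first $m'$ inducing points, with Nyström residual $R'$, we have $\log\det\hat K\le m'\log(1+n)+\operatorname{tr}R'$. Divide by $n$, let $n\to\infty$, and then let $m'\to\infty$. By Lemma S5, $\log\det\hat K=o(n)$. Hence $\mathcal K/n\to(L_s+L_{s+1})/2$.

*IterGP-PI.* With $S=K_{XZ}$,
$$\mathcal R=\operatorname{tr}K-\operatorname{tr}\big((S^\top\hat KS)^{-1}S^\top K^2S\big),\qquad \operatorname{tr}H=\operatorname{tr}K-\operatorname{tr}\big((S^\top\hat KS)^{-1}S^\top K\hat KS\big).$$
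After division by $n$, both converge to $L_3$. By Lemma S2, $\mathcal K/n\to L_3$ as well.

The table now follows from Lemma S5, because $\rho_s$ is decreasing in $s$. ∎
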